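# Exact-Arithmetic Newton Steps below Matrix Multiplication Cost per Stage for Long-Horizon Optimal Control Problems with Inexpensive Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N$-stage Bolza problem with $n$ states and $m$ controls, and put $d=n+m$. Dynamic programming yields the Newton step in $O(Nd^3)$ arithmetic operations, or in $O(Nd^\omega)$ if matrices are multiplied with exponent $\omega\in(2,3]$. General sparsity does not lower these counts, because the cost-to-go matrices fill in. It is shown here that $O(Nd^{1+\omega/2}\log d)$ operations suffice if the stage functions and their derivative-vector products cost $O(d)$ operations and $N\ge d^{(\omega+1)(\omega-2)/2}$. The exponent $3$ thus becomes $5/2$, and $2.372$ becomes $2.186$. The algorithm is deterministic, needs no definiteness, and detects a singular Hessian. On polynomially longer horizons, the same exponent is approached when the stages also use a bounded number of dense, time-invariant matrices. All counts refer to exact arithmetic, and numerical stability is not claimed.

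**Key Words.** Unconstrained optimal control, Newton's method, arithmetic complexity, simultaneous inversion.

## 1. Introduction

Let $J$ be a real $C^2$ function on a Euclidean space. At a point $u$ where its Hessian is nonsingular, the Newton increment $\delta u$ solves

$$\nabla^2J(u)\,\delta u=-\nabla J(u).\tag{1}$$

This paper concerns the cost of solving (1) for the discrete-time Bolza objective

$$J(u)=P(x_{N+1})+\sum_{i=1}^N l_i(x_i,u_i),\tag{2a}$$

$$x_1=a,\qquad x_{i+1}=f_i(x_i,u_i),\qquad 1\le i\le N,\tag{2b}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $P,l_i,f_i$ are $C^2$.

Three parameters enter the counts. The first is $d=n+m$. The second is a bound $\tau\ge d$ on the cost of evaluating one stage, or of applying its derivatives to a vector; Section 2 gives the precise definition. Explicit discretizations of partial differential equations and networks of bounded degree typically have $\tau=O(d)$. The third is any $\omega\in(2,3]$ such that matrices of order $D$ can be multiplied in $O(D^\omega)$ operations. Classical multiplication gives $\omega=3$, and $\omega=2.372$ is admissible (Ref. 1).

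Dunn and Bertsekas (Ref. 2) proved that, near a nonsingular local minimizer, $\delta u$ solves a linear-quadratic control problem, so that dynamic programming finds it at a cost linear in $N$. Pantoja (Ref. 3) obtained the same algorithm independently. Christianson (Ref. 4) implemented it with automatic differentiation in $O(N(d\tau+d^3))$ operations. Fast elimination (Refs. 5 and 6) reduces this to

$$O\big(N(d\tau+d^\omega)\big).\tag{3}$$

Other developments include banded and partitioned elimination (Refs. 7 and 8), partial condensing (Ref. 9), and recent regularized and parallel Riccati schemes (Refs. 10 and 11). These do not lower the order of (3) when $m$ is comparable with $n$.

Krylov methods avoid dense matrices, but an exact solution costs $O(N^2m\tau)$ operations (cf. Ref. 12). Kelner's recent bit-complexity bound for sparse systems (Ref. 13) is likewise quadratic in $N$ here. Block Krylov methods invert one sparse matrix in less than matrix multiplication time (Refs. 14 and 15), but the matrices in a Riccati recursion are dense. For $m=n$ and general stages with $\tau=O(d)$, the best earlier bound therefore appears to be $O(\min\{Nd^\omega,N^2d^2\})$.

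Section 2 shows that, for $N\ge d^2$ and any nonsingular Hessian, (3) can be replaced by

$$O\Big(N\big[d\tau+(m\tau n^\omega)^{1/2}\big]\log d\Big).\tag{4}$$

The second term in brackets is at most the geometric mean of the two terms in (3). For $\tau=O(d)$, the count is $O(Nd^{1+\omega/2}\log d)$, and this already holds for $N\ge d^{(\omega+1)(\omega-2)/2}$. In that range it improves both earlier bounds by a power of $d$, whichever $\omega>2$ is used.

Section 3 tests the Hessian for positive definiteness at the same expected cost. Section 4 extends the result to stages that share dense matrices. Section 5 shows that the term $Nd\tau$ is unavoidable when second derivatives are available only through products with vectors.

The division of the horizon into blocks is a known device (Refs. 8 and 9). The saving comes from eliminating the controls of many blocks with a single dense inversion. This adapts Montgomery's method for inverting many numbers at once (Ref. 16). For matrices, the computation must be arranged so that, outside that one inversion, no two dense matrices are multiplied.

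Throughout, real arithmetic operations and sign tests are exact and have unit cost. A complex operation is carried out with a bounded number of real ones. The superscript $T$ denotes transposition without conjugation, and $*$ denotes the conjugate transpose.

## 2. Problems with Inexpensive Stages

Fix $u$, and let $A_i=\partial f_i/\partial x$ and $B_i=\partial f_i/\partial u$ along the trajectory (2b). Define

$$\psi_{N+1}=\nabla P,\qquad \psi_i=A_i^T\psi_{i+1}+\nabla_xl_i,\qquad H_i=\psi_{i+1}^Tf_i+l_i,\tag{5a}$$

$$r_i=\nabla_uH_i,\qquad W_i=\begin{bmatrix}Q_i&R_i\\R_i^T&S_i\end{bmatrix}=\nabla^2_{(x,u)}H_i,\qquad Q_{N+1}=\nabla^2P,\tag{5b}$$

where $\psi_{i+1}$ is held fixed in the derivatives. Equations (14) and (18) of Ref. 2, which hold at every $u$, state that

$$\phi(v)=\nabla J(u)^Tv+\tfrac12v^T\nabla^2J(u)v$$

has the representation

$$\phi(v)=\tfrac12y_{N+1}^TQ_{N+1}y_{N+1}+\sum_{i=1}^N\big[r_i^Tv_i+q_i(y_i,v_i)\big],\tag{6a}$$

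$$q_i(y,v)=\tfrac12y^TQ_iy+y^TR_iv+\tfrac12v^TS_iv,\tag{6b}$$

$$y_1=0,\qquad y_{i+1}=A_iy_i+B_iv_i.\tag{6c}$$

The solutions of (1) are the stationary points of $\phi$.

A *stage operation* is one step of (2b) or of the recursion for $\psi_i$, an evaluation of $r_i$ or $\nabla P$, or an evaluation of one of the maps

$$(y,v)\mapsto A_iy+B_iv,\qquad y\mapsto Q_{N+1}y,\tag{7a}$$

$$(y,v,p)\mapsto\big(Q_iy+R_iv+A_i^Tp,\ \ R_i^Ty+S_iv+B_i^Tp\big).\tag{7b}$$

Each stage operation is assumed to cost at most $\tau$, where $\tau\ge d$. If $f_i,l_i,P$ are given by programs of at most $\tau_0$ elementary operations, automatic differentiation gives $\tau=O(\tau_0+d)$ (Ref. 17). The matrices in (7) need not be sparse or explicitly known.

Choose an integer $k$ with $1\le k\le N$, and put

$$L=\lceil N/k\rceil\le 2N/k,\qquad D=km.$$

If necessary, append stages with $A_i=I$, $S_i=I$, and all other data zero, until there are $Lk$ stages before the terminal cost. This adds an identity block to the Hessian and zeros to $\delta u$. Divide the stages into $L$ consecutive blocks of length $k$. Let $w_j\in\mathbb R^D$ and $g_j\in\mathbb R^D$ collect the vectors $v_i$ and $r_i$ of block $j$.

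Suppose that block $j$ consists of the stages $s\le i<s+k$. Given $\zeta=(\xi,\pi)\in\mathbb R^{2n}$ and block controls $w$, run the recursion (6c) from $y_s=\xi$. The identity

$$\sum_{i=s}^{s+k-1}q_i(y_i,v_i)+\pi^Ty_{s+k}=\tfrac12\zeta^TE_j\zeta+\zeta^TF_jw+\tfrac12w^TC_jw\tag{8}$$

defines real matrices $E_j,F_j,C_j$, with $E_j$ and $C_j$ symmetric.

These matrices can be applied without being formed. After computing the $y_i$, put $p_{s+k}=\pi$. For decreasing $i$, let $(p_i,o_i)$ be the value of (7b) at $(y_i,v_i,p_{i+1})$. By the chain rule, this produces the gradient of (8):

$$(p_s,y_{s+k})=E_j\zeta+F_jw,\qquad (o_s,\dots,o_{s+k-1})=F_j^T\zeta+C_jw.\tag{9}$$

This computation will be called a *pass*. It uses $2k$ stage operations.

The matrix $C_j$ can be singular even when $\nabla^2J(u)$ is positive definite, so an auxiliary term is needed before $w_j$ can be eliminated. For $1\le j\le L$, introduce $n$-vectors $\xi_{j+1},\pi_{j+1}$, a $2n$-vector $\nu_j$, and a nonzero complex constant $\rho_j$. Put $\xi_1=0$ and $\zeta_j=(\xi_j,\pi_{j+1})$, and consider the quadratic polynomial

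$$\begin{aligned}\mathcal L={}&\tfrac12\xi_{L+1}^TQ_{N+1}\xi_{L+1}\\&+\sum_{j=1}^L\Big[g_j^Tw_j+\tfrac12\zeta_j^TE_j\zeta_j+\zeta_j^TF_jw_j+\tfrac12w_j^TC_jw_j-\pi_{j+1}^T\xi_{j+1}\Big]\\&+\sum_{j=1}^L\frac1{2\rho_j}(\nu_j+\rho_jF_jw_j)^T(\nu_j+\rho_jF_jw_j).\end{aligned}\tag{10}$$

Its Hessian with respect to $w=(w_1,\dots,w_L)$ is block diagonal, with blocks

$$G_j=C_j+\rho_jF_j^TF_j=G_j^T.\tag{11}$$

By (9), a product of $G_j$ with a vector takes $O(1)$ passes.

**Lemma 2.1.**

(i) The Hessian of $\mathcal L$ is nonsingular if and only if $\nabla^2J(u)$ is. In that case, the $w$-component of the stationary point of $\mathcal L$ is $\delta u$.

(ii) If all $\rho_j$ are real and positive, the Hessian of $\mathcal L$ has exactly $Ln$ more negative eigenvalues than $\nabla^2J(u)$.

(iii) If $\nabla^2J(u)$ is nonsingular and $\rho_j=\sqrt{-1}$, then $G_j$ is nonsingular.

**Proof.** Let $e_j$ be the final state of block $j$, computed from $(\xi_j,w_j)$, minus $\xi_{j+1}$. The linear substitution $(w,\xi)\to(w,e)$ is block triangular and invertible. By (8), the terms of $\mathcal L$ that contain $\pi$ add up to $\sum_j\pi_{j+1}^Te_j$.

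The other terms in the first two lines of (10) add up to $\phi(w)$ when $e=0$. Their difference from $\phi(w)$ is thus a quadratic form in $(w,e)$ that vanishes for $e=0$. It can be written as $\sum_j\lambda_j(w,e)^Te_j$, with each $\lambda_j$ linear. The further invertible substitution

$$\pi_j'=\pi_{j+1}+\lambda_j(w,e),\qquad \nu_j'=\nu_j+\rho_jF_jw_j$$

gives

$$\mathcal L=\phi(w)+\sum_j\pi_j'^{\,T}e_j+\sum_j\nu_j'^{\,T}\nu_j'/(2\rho_j).$$

The first sum is a nondegenerate form with $Ln$ positive and $Ln$ negative squares. This proves (i) and (ii).

For (iii), suppose that $G_jz=0$. The imaginary part of $z^*G_jz$ is $\|F_jz\|^2$, so $F_jz=0$. In the Hessian of $\mathcal L$, the columns belonging to $w_j$ contain only $G_j$, rows of $F_j$, and zeros. Hence the vector with $w_j=z$ and all other components zero is a null vector of that Hessian. By (i), $z=0$. $\square$

When all $G_j$ are nonsingular, stationarity with respect to $w_j$ gives

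$$w_j=-G_j^{-1}\big[g_j+F_j^T(\zeta_j+\nu_j)\big].\tag{12}$$

Put

$$T_j=F_jG_j^{-1}F_j^T,\qquad t_j=F_jG_j^{-1}g_j.\tag{13}$$

Up to a constant, substitution of (12) in (10) leaves

$$\begin{aligned}\tfrac12\xi_{L+1}^TQ_{N+1}\xi_{L+1}+\sum_{j=1}^L\Big[&\tfrac12\zeta_j^TE_j\zeta_j-\pi_{j+1}^T\xi_{j+1}+\frac{\nu_j^T\nu_j}{2\rho_j}\\&-\tfrac12(\zeta_j+\nu_j)^TT_j(\zeta_j+\nu_j)-t_j^T(\zeta_j+\nu_j)\Big].\end{aligned}\tag{14}$$

Group the unknowns as $(\xi_{j+1},\pi_{j+1},\nu_j)$. The Hessian $\mathcal K$ of (14) is then block tridiagonal, with $L$ diagonal blocks of order $4n$. It is the Schur complement of $\operatorname{diag}(G_j)$ in the Hessian of $\mathcal L$. Consequently, $\mathcal K$ is nonsingular if and only if $\nabla^2J(u)$ is.

Two standard facts about elimination will be used (Refs. 5 and 6). A matrix of order $D$ with nonzero leading principal minors can be factored without pivoting, and inverted, in $O(D^\omega)$ operations. The same procedure, applied block by block, factors such a matrix of order $O(Ln)$ and bandwidth $O(n)$, and solves a system with it, in $O(Ln^\omega)$ operations. An arbitrary square matrix $Z$ of either shape is handled by applying the procedure to $Z^*Z$. A zero pivot then occurs if and only if $Z$ is singular.

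It remains to invert the matrices $G_j$. Inverting them one at a time would cost $O(LD^\omega)$ operations and would save nothing. The next lemma avoids this.

**Lemma 2.2.** Let $G_1,\dots,G_b$ be matrices of order $D$. Suppose that each of them, and its transpose, can be applied to a vector in $\mu\ge D$ operations. Then

$$O\big(bD\mu\log(2b)+D^\omega\big)$$

operations suffice either to find that some $G_j$ is singular or to compute all $b$ inverses.

**Proof.** Form $Z=G_1\cdots G_b$ by applying the factors in turn to the columns of the identity. This costs $O(bD\mu)$. Invert $Z$, or find it singular, in $O(D^\omega)$ operations. It is singular exactly when one of its factors is.

If $b>1$, write $Z=Z'Z''$, where $Z'$ is the product of the first $\lfloor b/2\rfloor$ factors. Then

$$(Z')^{-1}=Z''Z^{-1},\qquad (Z'')^{-1}=Z^{-1}Z'.\tag{15}$$

The matrices $Z'$ and $Z''$ are not formed. The first product in (15) is computed by applying the factors of $Z''$ to the columns of $Z^{-1}$. The second is computed by applying the factors of $Z'$ to the rows of $Z^{-1}$. Together they cost $O(bD\mu)$.

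Now split $Z'$ and $Z''$ in the same way, and continue down to single factors. Every inverse needed is supplied by the preceding split, so no further inversion occurs. There are $\lceil\log_2b\rceil$ levels, and each factor is applied to at most $D$ vectors on each level. $\square$

The complete procedure is the following.

**Algorithm B1**

*Step 1.* Compute $x_i$, $\psi_i$, and $r_i$ from (2b) and (5). Form the blocks, and set every $\rho_j=\sqrt{-1}$.

*Step 2.* Divide the blocks into groups of $D$, the last group possibly smaller. Invert the matrices $G_j$ of each group by Lemma 2.2. If one is singular, report a singular Hessian and stop.

*Step 3.* Form $Q_{N+1}$ and, for every block, $E_j$, $T_j$, and $t_j$.

*Step 4.* Find the stationary point of (14) by banded elimination. If $\mathcal K$ is singular, report a singular Hessian and stop.

*Step 5.* Compute $w$ from (12), discard the appended stages, and set $\delta u=w$.

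Correctness follows from Lemma 2.1 and the remark on $\mathcal K$ after (14). The costs are as follows.

Step 1 costs $O(N\tau)$. In Step 2, one has $\mu=O(k\tau)$, and there are at most $L/D+1$ groups. The cost of this step is

$$O\big(LDk\tau\log(2D)+LD^{\omega-1}+D^\omega\big).$$

The middle term is absorbed by the first, because $D^{\omega-1}\le D^2\le Dk\tau$.

In Step 3, $Q_{N+1}$ takes $n$ stage operations. For each block, $E_j$ takes $2n$ passes, $F_jG_j^{-1}$ takes $O(D)$ passes, and $T_j=F_j(F_jG_j^{-1})^T$ takes $O(n)$ passes. The vector $t_j$ takes $O(nD)$ further operations. The total is $O(L(n+D)k\tau)$.

Step 4 costs $O(Ln^\omega)$, and Step 5 costs $O(L(D^2+k\tau))$. Since $Lk\le2N$, the principal result is now proved.

**Theorem 2.1.** Let $J$ be given by (2) with $C^2$ data, and let each stage operation at $u$ cost at most $\tau$, where $\tau\ge n+m$. For every integer $k$ with $1\le k\le N$, Algorithm B1 decides whether $\nabla^2J(u)$ is singular and, if it is not, returns the exact Newton increment. The number of operations is

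$$O\Big(N\big[(n+km\log(2km))\,\tau+n^\omega/k\big]+(km)^\omega\Big).\tag{16}$$

**Corollary 2.1.** Under the same hypotheses, $k$ can be chosen to give the following bounds.

(i) If $N\ge d^2$, the cost is bounded by (4).

(ii) If $\tau=O(d)$, then for every $N$ the cost is

$$O\big(Nd^{1+\omega/2}\log d+N^{\omega/(\omega+1)}d^\omega\big).\tag{17}$$

The second term may be dropped when $N\ge d^{(\omega+1)(\omega-2)/2}$.

**Proof.** For (i), take $k=\lceil(n^\omega/(m\tau))^{1/2}\rceil$. Since $\tau\ge d$, one has $k\le n\le N$ and

$$km\le m+n^{\omega/2}\le d^{3/2}.$$

Hence $\log(2km)=O(\log d)$ and $(km)^\omega\le km\,d^3\le Nkm\tau$. Moreover,

$$km\tau\le m\tau+(m\tau n^\omega)^{1/2},\qquad n^\omega/k\le(m\tau n^\omega)^{1/2}.$$

Substitution in (16) gives (4).

For (ii), take

$$k=\big\lfloor\min\{d^{(\omega-2)/2},\,N^{1/(\omega+1)}\}\big\rfloor.$$

Then (16) is $O(Nkd^2\log d+Nd^\omega/k+k^\omega d^\omega)$, and each of these terms is bounded by (17). The last assertion follows because $N^{1/(\omega+1)}\ge d^{(\omega-2)/2}$ in the stated range. $\square$

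**Note 2.1.** Suppose that $\tau=O(d)$. With classical matrix multiplication and Gaussian elimination alone, the cost is $O(Nd^{5/2}\log d)$ for $N\ge d^2$. With $\omega=2.372$, it is $O(Nd^{2.186}\log d)$ for $N\ge d^{0.63}$.

**Note 2.2.** The point $u$ need not be near a minimizer. No invertibility is required of $A_i$, of $S_i$, or of the pivots in the dynamic programming recursion.

**Note 2.3.** The product $Z$ in Lemma 2.2 can be far worse conditioned than its factors, so Theorem 2.1 gives no guarantee in fixed precision. The algorithm does not produce the feedback matrices of Ref. 2. It also offers no gain when the stage matrices are dense, unstructured, and different at every stage.

## 3. Second-Order Test

The recursion of Ref. 2 reveals whether the Hessian is positive definite. This information can also be obtained within the bound (16), by using real constants $\rho_j$ and random choices. Drawing a random integer counts as one operation. The following lemma is a variant of known black-box techniques (Refs. 12 and 18), and a proof is included for completeness.

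**Lemma 3.1.** Let $G$ be a real symmetric matrix of order $D$ that can be applied to a vector in $\mu\ge D$ operations. There is a randomized test of cost $O(D\mu)$ that either reports failure or returns the numbers of positive, negative, and zero eigenvalues of $G$. If $G$ is nonsingular, the test fails with probability at most $1/2$.

**Proof.** Draw the entries of a vector $z$, and the diagonal entries of a diagonal matrix $\Delta$, independently and uniformly from $\{1,\dots,D(D+1)\}$. The matrix $M=G\Delta$ is self-adjoint for the inner product defined by $\Delta$. Run the unnormalized Lanczos recurrence from $z$ in that inner product. In $O(D\mu)$ operations, it produces $D$ nonzero orthogonal vectors if and only if

$$Y=[z,Mz,\dots,M^{D-1}z]$$

is nonsingular. If it does not, report failure.

Otherwise, the recurrence coefficients give the characteristic polynomial of $M$ in $O(D^2)$ operations. Since $M$ is similar to $\Delta^{1/2}G\Delta^{1/2}$, the roots are real and have the signs of the eigenvalues of $G$. Descartes' rule of signs counts them exactly.

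Now let $G$ be nonsingular. We show that $\det Y$ is a nonzero polynomial in the entries of $z$ and $\Delta$. This assertion is unaffected by a symmetric permutation of $G$. By symmetric elimination with pivots of orders one and two, we may therefore assume that no two consecutive leading principal minors of $G$ vanish. The upper left $j\times(j-1)$ submatrix $U_j$ of $G$ then has full column rank for $2\le j\le D$.

Let $z_j$ and $\Delta_j$ be the leading parts of $z$ and $\Delta$ of order $j$. Let $Y_j$ be the analog of $Y$ formed from these and the leading $j\times j$ part of $G$. When the last diagonal entry of $\Delta_j$ is set to zero,

$$Y_j=[\,z_j,\ U_j\Delta_{j-1}Y_{j-1}\,],$$

and so

$$\det Y_j=\det[z_j,U_j]\,\det\Delta_{j-1}\,\det Y_{j-1}.$$

Since $Y_1=z_1$, induction shows that $\det Y$ is a nonzero polynomial. Its degree is $D(D+1)/2$. A nonzero polynomial of degree $h$, with arguments drawn independently and uniformly from a set of size $2h$, vanishes with probability at most $1/2$ (Ref. 19). $\square$

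Suppose that Algorithm B1 has found $\nabla^2J(u)$ nonsingular. By Lemma 2.1(iii), $\det(C_j+\rho F_j^TF_j)$ is a nonzero polynomial in $\rho$ of degree at most $D$. For each block, draw $\rho_j$ from $\{1,\dots,2D\}$ and apply Lemma 3.1 to $G_j$. Repeat until the test succeeds and reports no zero eigenvalue. The expected number of trials per block is at most four, so the expected total cost is $O(LDk\tau)$.

Now perform Steps 2 and 3 with these constants. The resulting $\mathcal K$ is real, symmetric, and nonsingular. Let $\operatorname{neg}$ denote the number of negative eigenvalues. Lemma 2.1(ii) and Sylvester's law of inertia give

$$\operatorname{neg}\nabla^2J(u)=\sum_{j=1}^L\operatorname{neg}G_j+\operatorname{neg}\mathcal K-Ln.\tag{18}$$

To find $\operatorname{neg}\mathcal K$, let $h=4Ln$ be the order of $\mathcal K$. Compute $\det\mathcal K^2$ by banded elimination, and put

$$\epsilon_0=\tfrac12\min\big\{1,\ \det\mathcal K^2/(\operatorname{tr}\mathcal K^2)^{h-1}\big\}.$$

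Every eigenvalue $\lambda$ of $\mathcal K$ satisfies $\epsilon_0<\min\{1,\lambda^2\}\le|\lambda|$. Hence $\mathcal K+(\epsilon_0/t)I$ has the same inertia as $\mathcal K$ for every $t\ge1$.

The leading principal minors of this matrix are monic polynomials in $\epsilon_0/t$, with at most $h(h+1)/2$ roots in all. For $t$ drawn from $\{1,\dots,h(h+1)\}$, elimination without pivoting therefore succeeds with probability at least $1/2$. The signs of its pivots give $\operatorname{neg}\mathcal K$. Repeating until success has expected cost $O(Ln^\omega)$. This establishes the next result.

**Theorem 3.1.** Under the hypotheses of Theorem 2.1, suppose that $\nabla^2J(u)$ is nonsingular. Its number of negative eigenvalues can be computed by a randomized algorithm whose answer is always correct and whose expected cost is (16).

**Note 3.1.** Replacing $S_i$ by $S_i+\lambda_iI$ increases $\tau$ by only $O(m)$. For any given shifts $\lambda_i$, the modified Hessian can thus be tested for positive definiteness, and the corresponding direction computed, within the same bound.

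## 4. Problems with Dense Time-Invariant Operators

In many problems, the stages contain dense matrices that do not depend on $i$. Fix a constant $c$. The stages will be said to have *shared operators* if there is a list of at most $c$ matrices, each with at most $cd$ rows and columns, with the following property: every stage operation consists of at most $cd$ scalar operations and at most $c$ products of a listed matrix with a vector.

An example is

$$f_i(x,u)=\sigma_i(Ax+Bu),\tag{19}$$

where $A$ and $B$ are dense and $\sigma_i$ acts componentwise. Here each of $l_i$ and $P$ may be a quadratic form independent of $i$, plus a sum of functions of single coordinates. The scalar functions and their derivatives are assumed to have bounded cost. This class includes linear time-invariant systems with barrier terms for bounds on the states and controls.

For such problems $\tau$ is of order $d^2$, so Theorem 2.1 gives no saving directly. However, one matrix can be applied to very many vectors at nearly linear cost per vector. Specifically, Lotti and Romani (Ref. 20) proved that, for every $\epsilon>0$, there is an integer $r$ such that a $d\times d$ matrix can be multiplied by a $d\times d^r$ matrix in $O(d^{r+1+\epsilon/2})$ operations.

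Take $k=\lfloor d^{(\omega-2)/2}\rfloor$. We may assume that $N\ge k$, since otherwise the whole problem has cost polynomial in $d$. Steps 2 and 3 of Algorithm B1 treat the groups independently. A full group contains $kD$ stages and requires at most

$$\Lambda=O\big(kD(n+D\log(2D))\big)$$

stage operations.

Process $d^r$ groups side by side. In each round, let every group run until it needs a product with a listed matrix. Serve all these requests with $O(1)$ rectangular multiplications. There are at most $c\Lambda$ rounds, so a full batch of $d^rkD$ stages spends $O(\Lambda d^{r+1+\epsilon/2})$ operations on its stage operations. The cost per stage is

$$O\big((n+D\log(2D))\,d^{1+\epsilon/2}\big)=O\big(d^{1+\omega/2+\epsilon}\big).$$

An incomplete final batch obeys the bound for a full one, which is polynomial in $d$. Forming $Q_{N+1}$ costs $O(d^3)$. Steps 1 and 5 use $O(N)$ stage operations, at a cost of $O(d^2)$ each. All remaining work is bounded, as in Section 2, by

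$$O(LD^2+LnD+Ln^\omega+D^\omega)=O(Nd^{1+\omega/2}+D^\omega).$$

These estimates prove the following extension.

**Theorem 4.1.** Let $J$ be given by (2) with $C^2$ data, and suppose that the stages have shared operators. For every $\epsilon>0$, there is a constant $C$ such that

$$O\big(Nd^{1+\omega/2+\epsilon}+d^C\big)$$

operations suffice to decide whether $\nabla^2J(u)$ is singular and, if it is not, to compute $\delta u$ exactly.

**Note 4.1.** The constant $C$ depends on $\epsilon$ and may be large. Theorem 4.1 relies on fast rectangular multiplication even if $\omega=3$ is used elsewhere.

## 5. Necessary Number of Stage Operations

Algorithm B1 sees the stage Hessians $W_i$ only through their products with vectors. Consider any algorithm with this restriction, and give it all other data in (6) explicitly. It may use rational constants, arithmetic operations, sign tests, and discrete random choices. Its output must be exactly $\delta u$ whenever the Hessian $\mathcal H$ of $\phi$ is positive definite. Lower bounds of this kind for a single matrix are classical (Ref. 21). The argument below gives one for each stage separately.

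Call the data in (6) *generic* if their free entries are algebraically independent over $\mathbb Q$. Generic data with $\mathcal H$ positive definite exist, because positive definiteness is a nonempty open condition. Such data arise from a problem of the form (2), namely (6) itself at $u=0$.

Fix such data, a terminating run of the algorithm with its random choices, and a stage $i$ with $(i-1)m\ge n$. The linear map

$$\Pi:v\mapsto(y_i,v_i)\in\mathbb R^d$$

is onto. Indeed, it is onto when each $A_j$ shifts the coordinates by $m$ places and each $B_j$ fills the first $\min\{m,n\}$ coordinates, so it is onto for generic data. It follows that $\Gamma=\Pi\mathcal H^{-1}\Pi^T$ is positive definite. Also, $z=\Pi\,\delta u$ is nonzero, by genericity of the vectors $r_j$.

Let $V_t$ be the span of the first $t$ vectors that the run multiplies by $W_i$, with $V_0=\{0\}$. The vector $z$ and all quantities computed in the run are rational functions of the data over $\mathbb Q$. Such a function vanishes at generic data only if it vanishes identically. For all sufficiently close data, therefore, the run takes the same branches, and the dimensions of $V_t$ and $V_t+\mathbb Rz$ are unchanged.

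Replace $W_i$ by $W_i+\alpha U$, where $U$ is symmetric and $\alpha$ is small. Then $\mathcal H$ changes by $\alpha\Pi^TU\Pi$, and differentiation of (1) gives

$$dz/d\alpha\big|_{\alpha=0}=-\Gamma Uz.\tag{20}$$

If $UV_t=\{0\}$, the run is unaffected until it receives the result of its $(t+1)$st product with $W_i$. If, in addition, $z\notin V_t$, then $Uz$ ranges over all of $V_t^\perp$ as $U$ ranges over these matrices.

Suppose that $z$ did not belong to the final space $V_t$. By (20), some perturbation would then change $\delta u$ without changing the output, which is impossible. Hence there is a $t$ with $z\notin V_t$ and $z\in V_{t+1}$.

Perturbations with $UV_t=\{0\}$ leave $V_{t+1}$ fixed. Since the dimensions above are locally constant, they also keep $z$ in $V_{t+1}$. Equation (20) now gives $\Gamma V_t^\perp\subset V_{t+1}$. Positive definiteness of $\Gamma$ implies $\Gamma V_t^\perp\cap V_t=\{0\}$, and therefore $V_{t+1}=\mathbb R^d$. We have proved the following bound.

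**Theorem 5.1.** On generic data with a positive-definite Hessian, every terminating run of an algorithm of the kind described above forms at least $n+m$ products with $W_i$ at each stage $i$ with $(i-1)m\ge n$.

**Note 5.1.** Suppose that each product is charged $\tau$ operations and that $N\ge d^2$. Theorem 5.1 then gives a worst-case lower bound of order $Nd\tau$. By (4), Algorithm B1 is within a factor $O(\log d)$ of this bound whenever $mn^\omega\le d^2\tau$, and in particular whenever $m\ge n^{\omega/2}$. For $m=n$ and $\tau=O(d)$, the exponent $1+\omega/2$ lies halfway between the earlier exponent $\omega$ and the lower bound $2$. Whether exact computation can close the remaining gap is not settled here.

## References

1. ALMAN, J., DUAN, R., VASSILEVSKA WILLIAMS, V., XU, Y., XU, Z., and ZHOU, R., *More Asymmetry Yields Faster Matrix Multiplication*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2025.
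2. DUNN, J. C., and BERTSEKAS, D. P., *Efficient Dynamic Programming Implementations of Newton's Method for Unconstrained Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 63, pp. 23–38, 1989.
3. PANTOJA, J., *Differential Dynamic Programming and Newton's Method*, International Journal of Control, Vol. 47, pp. 1539–1553, 1988.
4. CHRISTIANSON, B., *Cheap Newton Steps for Optimal Control Problems: Automatic Differentiation and Pantoja's Algorithm*, Optimization Methods and Software, Vol. 10, pp. 729–743, 1999.
5. STRASSEN, V., *Gaussian Elimination Is Not Optimal*, Numerische Mathematik, Vol. 13, pp. 354–356, 1969.
6. BUNCH, J. R., and HOPCROFT, J. E., *Triangular Factorization and Inversion by Fast Matrix Multiplication*, Mathematics of Computation, Vol. 28, pp. 231–236, 1974.
7. WRIGHT, S. J., *Solution of Discrete-Time Optimal Control Problems on Parallel Computers*, Parallel Computing, Vol. 16, pp. 221–237, 1990.
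8. WRIGHT, S. J., *Partitioned Dynamic Programming for Optimal Control*, SIAM Journal on Optimization, Vol. 1, pp. 620–642, 1991.
9. AXEHILL, D., *Controlling the Level of Sparsity in MPC*, Systems and Control Letters, Vol. 76, pp. 1–7, 2015.
10. SOUSA-PINTO, J., and ORBAN, D., *Dual-Regularized Riccati Recursions for Interior-Point Optimal Control*, arXiv:2509.16370, 2025.
11. PAS, P., and PATRINOS, P., *Cyqlone: A Parallel, High-Performance Linear Solver for Optimal Control*, arXiv:2512.09058, 2025.
12. WIEDEMANN, D. H., *Solving Sparse Linear Equations over Finite Fields*, IEEE Transactions on Information Theory, Vol. 32, pp. 54–62, 1986.
13. KELNER, J. A., *Solving Linear Systems in $\widetilde O(mn\log(\kappa/\epsilon))$ Bit Operations*, arXiv:2609.38101, 2026.
14. EBERLY, W., GIESBRECHT, M., GIORGI, P., STORJOHANN, A., and VILLARD, G., *Faster Inversion and Other Black Box Matrix Computations Using Efficient Block Projections*, Proceedings of the International Symposium on Symbolic and Algebraic Computation, pp. 143–150, 2007.
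15. CASACUBERTA, S., and KYNG, R., *Faster Sparse Matrix Inversion and Rank Computation in Finite Fields*, Proceedings of the Innovations in Theoretical Computer Science Conference, 2022.
16. MONTGOMERY, P. L., *Speeding the Pollard and Elliptic Curve Methods of Factorization*, Mathematics of Computation, Vol. 48, pp. 243–264, 1987.
17. GRIEWANK, A., and WALTHER, A., *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*, 2nd Edition, SIAM, Philadelphia, Pennsylvania, 2008.
18. ADAMS, J., SAUNDERS, B. D., and WAN, Z., *Signature of Symmetric Rational Matrices and the Unitary Dual of Lie Groups*, Proceedings of the International Symposium on Symbolic and Algebraic Computation, 2005.
19. SCHWARTZ, J. T., *Fast Probabilistic Algorithms for Verification of Polynomial Identities*, Journal of the ACM, Vol. 27, pp. 701–717, 1980.
20. LOTTI, G., and ROMANI, F., *On the Asymptotic Complexity of Rectangular Matrix Multiplication*, Theoretical Computer Science, Vol. 23, pp. 171–185, 1983.
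21. NEMIROVSKY, A. S., *Information-Based Complexity of Linear Operator Equations*, Journal of Complexity, Vol. 8, pp. 153–175, 1992.
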